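# Percolation of Prior Errors in Causal Structure Learning: A Sharp Threshold for the Collapse of Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge priors are often imposed as hard constraints in causal structure learning (CSL), and the harm of wrong priors has been analyzed one error at a time. We show that errors interact and produce a phase transition. For sparse random causal graphs of sufficiently large constant mean degree $c$, the transition is governed by an explicit reproduction number $R$. If $R<1$, some network with $O(n)$ edges obeys the priors and represents the distribution. If $R>1$, every such network contains a clique on $\Omega(n)$ variables, and hence $\Theta(n^2)$ false edges. On Erdős–Rényi graphs, the critical fraction of reversed edges is asymptotic to $27\pi^2/(16c^3)$. Irrelevant priors, although harmless singly, cause the same collapse at only twice the number. Correct priors lower the threshold exponentially. For Gaussian penalized likelihood, the same threshold separates linear from superlinear error with only $2n$ samples.

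## I. Introduction

A common way to use domain knowledge in CSL is to force the edges asserted by an expert or a language model into the learned directed acyclic graph (DAG). When an assertion is wrong, the learner may have to add further false edges to fit the data.

Chen et al. [1] sorted wrong priors into four types and studied the effect of one prior of each type. They found that an order-reversed prior creates *quasi-circles*, typically triangles, whereas an indirect or irrelevant prior adds only itself. They also measured experimentally the lowest prior quality that a learner can tolerate. Their work raises a basic question: how many wrong priors can a network absorb before the damage becomes global?

We answer this question for sparse random DAGs. In the simplest case, each edge $i\to j$ with $1\le i<j\le n$ is present with probability $c/n$, and the reverse of each true edge is imposed with probability $\varepsilon$. Put
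$$\varepsilon^*=\frac{27\pi^2}{16\,c^3}.$$
For every $\xi>0$ and every sufficiently large constant $c$, the following holds as $n\to\infty$.

- If $\varepsilon\le(1-\xi)\varepsilon^*$, the sparsest DAG that contains the priors and represents the distribution has $O(n)$ edges in expectation.
- If $\varepsilon\ge(1+\xi)\varepsilon^*$, then with high probability **every** such DAG contains a clique on $\Omega(n)$ nodes.

We call the second outcome *collapse*. No search algorithm can avoid it. Table I gives the threshold for each error type.

**Table I. Critical number of errors on Erdős–Rényi DAGs, as $c\to\infty$.**

| Error type | How the errors are chosen | Critical number |
|---|---|---|
| Reversed indirect | random head, worst descendant as tail | $(\pi^2/4)\,n/c^2$ |
| Reversed direct | uniformly | $(27\pi^2/32)\,n/c^2$ |
| Irrelevant | uniformly | $(27\pi^2/16)\,n/c^2$ |
| Indirect | arbitrarily | no collapse |

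The main theorem also covers inhomogeneous graphs and mixtures of correct and wrong priors.

Section II discusses earlier work, and Section III defines the model. Section IV proves the threshold theorem. Section V applies it to the error types and treats dependent errors. Section VI considers finite samples, and Section VII concludes.

## II. Motivation

### A. Wrong Priors in Causal Learning

The effect of priors has been studied experimentally in [2], and imperfect priors in [1], [3]. Hiremath et al. [4] observe that misleading constraints can cause unbounded error even with unlimited data. Scutari et al. [5] bound the data needed to overturn a wrong soft prior. To our knowledge, no critical error rate has been established for hard constraints.

### B. Reordered Networks and Random Graphs

The network required by a given variable order can be computed by arc reversals [6]. Webb et al. [7] connect the inversion of a network to variable elimination, and our Lemma 2 applies the classical fill-in argument [8] in this spirit.

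Gao [9] studied the treewidth of moral graphs of random Bayesian networks. Supercritical random graphs have linear treewidth [10], which can be deduced from the robustness of their giant component [11]. We make the same deduction from the theory of Bollobás, Janson and Riordan [12].

### C. Challenges in Analyzing Many Errors

Edge priors do not fix an order. At the threshold, the errors touch only a fraction $O(c^{-2})$ of the variables, and the learner may rearrange the variables after seeing the data. The lower bound must therefore hold for all admissible orders at once. Matching it requires an order that delays no variable longer than necessary.

## III. Preliminary

### A. Background

The true DAG $G$ has node set $[n]=\{1,\dots,n\}$, numbered in a topological order. The distribution is Markov and faithful to $G$. A *prior* $(w,u)$ asserts the edge $w\to u$, with *tail* $w$ and *head* $u$. The imposed priors form an acyclic set $P$. An order *respects* $P$ if every tail precedes its head.

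A DAG $H$ is an *I-map* if all its d-separations hold in $G$, that is, if it can represent the distribution. Write $|H|$ for its number of edges. An I-map contains every adjacency of $G$, so its Structural Hamming Distance (SHD) from $G$ lies between $|H|-|G|$ and $|H|$.

Let $\mathrm{An}(S)$ consist of $S$ and its ancestors in $G$. For an ancestral set $A$, the *moral graph* $M(A)$ joins two nodes of $A$ if they are adjacent or have a common child in $A$.

For an order $\sigma$, let $S_j$ consist of $j$ and its predecessors. The DAG $G_\sigma$ has the edge $i\to j$ if $i$ precedes $j$ and is not d-separated from $j$ by $S_j\setminus\{i,j\}$. We use three standard facts.

- **(F1)** A DAG with topological order $\sigma$ is an I-map if and only if it contains $G_\sigma$ [13].
- **(F2)** If $i$ precedes $j$, then $i\to j\in G_\sigma$ if and only if $M(\mathrm{An}(S_j))$ has an $i$–$j$ path whose interior nodes all come after $j$. This is the moralization criterion [14].
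- **(F3)** Let $Z$ be a set of predecessors of $j$ that omits a parent of $j$ in $G_\sigma$. Then some predecessor $i\notin Z$ is d-connected to $j$ given $Z$. This follows from the composition and weak union properties of d-separation.

By (F1) and (F3), hill climbing with a locally consistent score and sufficient data always ends at an I-map. Our lower bounds therefore apply to it.

### B. Terminology

"Whp" means with probability tending to one as $n\to\infty$, with $c$ fixed.

We use the following standard properties of the treewidth $\mathrm{tw}(F)$ of a graph $F$ on $v$ nodes.

- Every chordal supergraph of $F$ has a clique on $\mathrm{tw}(F)+1$ nodes.
- Treewidth is monotone under minors, and deleting one node or edge lowers it by at most one.
- Deleting at most $\mathrm{tw}(F)+1$ suitable nodes leaves components of size at most $v/2$.
- For any $L$, deleting at most $(\mathrm{tw}(F)+1)v/L$ suitable nodes leaves components of size less than $L$.

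We also need the finite-type case of the giant component and stability theorems in [12, Secs. 3.1–3.2].

**(F4)** Fix finitely many types with weights $\mu(\tau)>0$ and a symmetric kernel $\kappa>0$. Suppose the matrix $(\kappa(\tau,\tau')\mu(\tau'))$ has spectral radius above one. Take $(\mu(\tau)+o(1))\nu$ nodes of each type, and join pairs independently with probability $1-e^{-\kappa(\tau,\tau')/\nu}$. Then there are $\rho,\delta_0>0$ such that, with probability tending to one as $\nu\to\infty$, a component of size $\rho\nu$ survives the deletion of any $\delta_0\nu$ nodes.

By the last treewidth property, such a graph has treewidth $\Omega(\nu)$.

### C. Classification of Priors

Following [1], a wrong prior $(w,u)$ is:

- *reversed direct* if $u$ is a parent of $w$;
- *reversed indirect* if $u$ is another ancestor of $w$;
- *indirect* if $u$ is a descendant of $w$ but not a child;
- *irrelevant* otherwise.

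**Definition (Random Model).** Fix continuous functions $g>0$, $a\ge0$, $b\ge0$ on $\{0\le x\le y\le1\}$ and a constant $b'\ge0$. The pairs $i<j$ are independent, and each carries at most one prior. With the functions evaluated at $(i/n,j/n)$:

- $i\to j$ is a true edge with probability $cg/n$;
- $(i,j)$ is both a true edge and a prior with probability $a/n$;
- $(j,i)$ is a prior, called a *backward prior*, with probability $b/(c^2n)$;
- $(i,j)$ is a prior but not a true edge with probability at most $b'/(c^2n)$.

The dependence within a pair is otherwise arbitrary. The set $P$ is any acyclic set obtained by discarding only priors that lie on directed cycles of priors.

Throughout, $\nu=n/c^2$ and $g_0=\min g$. Implied constants do not depend on $c$ or $n$ in the proofs of Sections IV and V.

## IV. Method

This section defines the reproduction number, constructs a good order below the threshold, and shows that no good order exists above it.

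### A. Reproduction Number

**Definition (Reproduction Number).** For $0<t<1$, define operators on $L^2[0,t]$ by
$$(\mathcal Ef)(x)=\int_x^t g(x,z)f(z)\,dz,\qquad (\mathcal Tf)(x)=\int_x^t a(x,y)f(y)\,dy,\qquad \mathcal Q=\sum_{k\ge0}\mathcal T^k .$$
The series converges because $\mathcal T$ is a Volterra operator with bounded kernel. Put $\beta_t(x)=\int_t^1b(x,w)\,dw$ and
$$R=\sup_{0<t<1}\ \sup_{\|f\|_2=1}\ \int_0^t(\mathcal Q^*\beta_t)\,(\mathcal Q\mathcal Ef)^2 .\tag{1}$$

To interpret (1), suppose the learner has followed the true order up to position $tn$. Heads of priors whose tails lie beyond $tn$ are still waiting, and they have density $\beta_t$. Each also delays everything reachable from it along correct priors, which $\mathcal Q$ accounts for. Two errors interact when nodes delayed by them share a child, and $R$ is the largest branching rate of this interaction.

**Theorem 1 (Hard constraints collapse at $R=1$).** Suppose $R\ne1$. There are $c_0,C,\delta>0$, depending only on $g,a,b,b'$, such that the following holds for every fixed $c\ge c_0$.

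1. If $R<1$, there is an order $\sigma$ respecting $P$ for which the I-map $G_\sigma\cup P$ has at most $Ccn$ edges in expectation, for all large $n$.
2. If $R>1$, then whp $G_\sigma$ contains a clique on $\delta\nu$ nodes for every order $\sigma$ respecting $P$. By (F1), so does every I-map containing $P$.

In the first case, the network is within a constant factor of the size of $G$. In the second, it has SHD $\Theta(n^2)$ and $\Theta(n^3)$ quasi-circles of length three, and discrete probability tables need $2^{\Omega(n)}$ entries. The two parts are Lemmas 1 and 4.

### B. Subcritical Errors Cause Linear Damage

**Lemma 1 (Delaying each node only as far as necessary keeps the graph sparse).** Part 1 of Theorem 1 holds.

**Proof of Lemma 1.** Let $\mathrm{rel}(v)$ be the largest node from which $v$ can be reached along priors of $P$, including $v$ itself. Let $\sigma$ sort the nodes by $\mathrm{rel}$, breaking ties by a topological order of $P$. This order respects $P$. Fix $m\in[n]$ and put
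$$K=\{v:\mathrm{rel}(v)=m\},\qquad L=\{v\le m:\mathrm{rel}(v)\ge m\}.$$
Since $\mathbb E|P|=O(n)$, it suffices to show that $G_\sigma$ has $O(c)$ edges into $K$ in expectation, uniformly in $m$.

*Step 1: every edge has a witness.* If $K$ is nonempty, it is spanned by a tree of priors rooted at $m$. Each node of $L\setminus K$ is reached by a prior path from above $m$, and the part of that path after its last node above $m$ lies in $L\setminus K$. Thus $L\setminus K$ is spanned by a forest of priors in which each root receives a prior from above $m$. Call $K$ and the trees of this forest *pieces*.

Let $i\to j\in G_\sigma$ with $j\in K$ and $i\notin K$. We have $\mathrm{An}(S_j)\subseteq[m]$, and the nodes of $[m]$ after $j$ lie in $L$. By (F2), a path of $M([m])$ with interior in $L$ joins $j$ to $i$. If $i\notin L$, make $\{i\}$ a further piece.

A *link* between $x$ and $y$ is either an edge of $G$ between them or a pair of edges $x\to z\leftarrow y$ with middle node $z\in[m]\setminus L$. A moral edge whose common child lies in $L$ gives two links through that child. Hence some chain of links leads from $K$ to the piece of $i$, with each link starting in the piece where the previous one ended.

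Take a shortest chain. Its pieces are distinct. Its middle nodes are distinct and differ from $i$, since otherwise a single link would bypass part of the chain.

Count $j$ as the entry node of $K$ and $i$ as the exit node of the last piece. The *witness* consists of:

- the links of the chain;
- in each visited tree, the paths from the root to the entry and exit nodes;
- for each visited tree in $L\setminus K$, one prior from above $m$ into its root.

No pair of nodes is used twice. The probability that a given witness is present is therefore the product of the probabilities of its edges and priors.

*Step 2: counting witnesses.* All matrices are indexed by $[m]$. Let $E_{xy}$ be the probability that $x\to y\in G$, and let $T_{xy}$ be the probability that $(x,y)$ is a prior before any is discarded. Let $\beta_x$ be the expected number of priors into $x$ from above $m$. Put
$$Q=\sum_{k\ge0}T^k,\qquad D=\mathrm{diag}(Q^\top\beta),\qquad W=Q^\top DQ,\qquad J=E+E^\top+EE^\top .$$

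Links from $x$ to $y$ have total weight at most $J_{xy}$. In a tree with entry $e$ and exit $x$, the two root paths separate at some node $y$. So a tree of $L\setminus K$ has total weight at most
$$\sum_yD_{yy}Q_{ye}Q_{yx}=W_{ex}.$$
The first piece, summed over $j$, has weight at most $v_x=\sum_yQ_{my}(Q\mathbf 1)_yQ_{yx}$. The same expression counts edges with both ends in $K$. The expected number of edges into $K$ is thus at most
$$v^\top\mathbf 1+\sum_{k\ge0}v^\top J\,(WJ)^k\,(I+W)\mathbf 1 .\tag{2}$$

*Step 3: the series converges.* Write $T=T_0+T_1$, where $T_0$ describes the correct priors. The matrix $T_0$ is strictly triangular with entries $O(1/n)$. Hence the entries of $T_0^k$ are at most $O(1)^k/((k-1)!\,n)$, and $Q_0=\sum_kT_0^k$ differs from $I$ by $O(1/n)$ in each entry. The entries of $T_1$ are $O(1/(c^2n))$. For large $c$, it follows that
$$Q=Q_0\sum_{k\ge0}(T_1Q_0)^k=Q_0+O\!\left(\frac1{c^2n}\right)\quad\text{entrywise}.\tag{3}$$
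Consequently $\|Q\|=O(1)$, $\|D\|=O(c^{-2})$, $\|E\|=O(c)$ and $\|J\|=O(c^2)$.

The matrices $E/c$ and $Q_0$ and the vector $c^2\beta$ are Riemann discretizations of $\mathcal E$, $\mathcal Q$ and $\beta_t$ at $t=m/n$. By uniform continuity, the discretization errors vanish uniformly in $m$, in Hilbert–Schmidt norm for the matrices and in supremum norm for $c^2Q_0^\top\beta$. So $Z=D^{1/2}QJQ^\top D^{1/2}$ satisfies
$$\|Z\|\le\|D^{1/2}QE\|^2+O(1/c)\le R+O(1/c)+o(1)\le\frac{1+R}2$$
for large $c$ and $n$. For $k\ge1$,
$$\|(WJ)^k\|=\|Q^\top D^{1/2}Z^{k-1}D^{1/2}QJ\|=O(\|Z\|^{k-1}).$$

Row $m$ of $Q_0$ is a unit vector, so (3) gives $v_m=O(1)$ and $v_x=O(1/(c^2n))$ for $x\neq m$. All entries of $J$ are $O(c^2/n)$. Those in row $m$ are $O(c/n)$, because $m$ has no child in $[m]$. Therefore $\|v^\top J\|=O(c/\sqrt n)$. Since $\|(I+W)\mathbf 1\|=O(\sqrt n)$, expression (2) is $O(c)$. ∎

Estimate (3) does not use $R<1$. With $m=n$, it shows that the expected number of priors on directed cycles is at most $\mathrm{tr}(Q-I)=O(1)$. Hence whp only $o(n)$ priors are discarded.

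### C. Delayed Ancestors Lead to Cliques

**Lemma 2 (The treewidth of the delayed ancestors forces a clique).** Let $G$ be any DAG and $S$ a prefix of an order $\sigma$. Let $F$ be $M(\mathrm{An}(S))$ with the nodes of $S$ removed. If $F$ is nonempty, then $G_\sigma$ has a clique on $\mathrm{tw}(F)+1$ nodes.

**Proof of Lemma 2.** Let $F^+\supseteq F$ join two nodes whenever $F$ has a path between them whose interior comes after both. For $j\in F$ we have $S\subseteq S_j$. By (F2), every edge of $F^+$ is therefore an adjacency of $G_\sigma$.

Any two earlier $F^+$-neighbors of a node $j$ are adjacent in $F^+$, as one sees by concatenating their paths at $j$. So the reverse of $\sigma$ is a perfect elimination order, and $F^+$ is a chordal supergraph of $F$. ∎

Lemma 2 already shows that no prior quality short of perfection is safe in the worst case. Orient a cubic expander along a breadth-first order from a node $x$, and make its nodes the leaves of a binary tree directed toward a root $y$. Impose the breadth-first tree, which is correct, together with the single error $(y,x)$. For the prefix ending at $y$, the graph $F$ contains the whole expander, which has linear treewidth. One error has collapsed a DAG of maximum degree four.

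### D. No Order Avoids the Early Ancestors

A learner could try to keep $\mathrm{An}(S)$ small by finishing one part of the graph before starting another. Expansion rules this out. Put $s_0=\lceil n/c^3\rceil$.

**Lemma 3 (A few late nodes have almost all early nodes as ancestors).** Fix $t,h>0$ with $t+h<1$, and let $c$ be large. Whp every order has a prefix $S$ such that $S$ contains exactly $s_0$ nodes above $(t+h)n$, and $\mathrm{An}(S)$ misses fewer than $s_0$ nodes of $[1,tn]$.

**Proof of Lemma 3.** We prove that whp

**(∗)** for any $X\subseteq[1,tn]$ and $Y\subseteq((t+h)n,n]$ of size $s_0$, there is a directed path from $X$ to $Y$.

The shortest prefix containing $s_0$ nodes above $(t+h)n$ then has the required property.

Let $s_k=\lceil nc^{k/2-3}\rceil$ for $k\le5$. Divide $(tn,(t+h)n]$ into ten intervals of at least $hn/11$ nodes each.

Fix $k\le4$ and one interval $I$. Suppose a set $X'$ of size $s_k$, lying on one side of $I$, has fewer than $s_{k+1}$ neighbors in $I$. Then it has no edge to $I\setminus Y'$ for some $Y'$ of size $s_{k+1}$. There are $\exp(O(s_k\sqrt c\log c))$ choices of $(X',Y')$, and each has probability at most $\exp(-g_0cs_kh/12)$. For large $c$, whp none occurs.

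Likewise, two disjoint sets of size $s_5$ have no edge between them with probability at most $e^{-g_0n}$. There are only $\exp(O(nc^{-1/2}\log c))$ such pairs, so whp all are joined.

Now expand $X$ forward through the first five intervals and $Y$ backward through the last five. An edge between the two resulting sets completes the path. ∎

### E. Supercritical Errors Lead to Collapse

**Lemma 4 (Above the threshold, every order has a linear clique).** Part 2 of Theorem 1 holds.

**Proof of Lemma 4.** Since $R>1$, we can fix $t,h>0$ with $t+h<1$ and a unit function $f\ge0$ such that
$$\int_0^t(\mathcal Q^*\beta)(\mathcal Q\mathcal Ef)^2>1,\qquad\text{where }\beta(x)=\int_{t+h}^1b(x,w)\,dw .$$

*Step 1: a finite family of tree types.* Consider the branching process in which a point $x$ has children at a Poisson process of intensity $a(x,\cdot)$ on $(x,t]$. It is dominated by a Yule process, so its size has bounded second moment. Let $\mu$ be the measure on its trees when the root has intensity $\beta(x)\,dx$. For a tree, put
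$$\psi(z)=\sum_{x\in\text{tree},\ x<z}g(x,z),\qquad \Phi=\langle\psi,f\rangle=\sum_{x\in\text{tree}}(\mathcal Ef)(x).$$

Let $m_1(x)$ and $m_2(x)$ be the first two moments of $\Phi$ for root $x$. The formulas for the mean and variance of a Poisson sum give
$$m_1=\mathcal Ef+\mathcal Tm_1,\qquad m_2=m_1^2+\mathcal Tm_2 .$$
Hence $\int\Phi^2d\mu=\langle\beta,\mathcal Q[(\mathcal Q\mathcal Ef)^2]\rangle>1$.

Divide $[0,t]$ into $k$ equal cells. The *type* $\tau$ of a tree records its number of points $\tau(I)$ in each cell $I$. Let $\psi_\tau$ be the step function whose value on $I$ is $\sum_{I'<I}\tau(I')\min_{I'\times I}g$. For each tree, $\psi_\tau\to\psi$ in $L^2$ as $k\to\infty$.

Keep only the types with at most $k$ points, $\mu(\tau)>0$ and $\psi_\tau\neq0$. By Fatou's lemma, we can fix $k$ so that
$$\sum_\tau\mu(\tau)\langle\psi_\tau,f\rangle^2>1 .$$

The kernel $\kappa(\tau,\tau')=\langle\psi_\tau,\psi_{\tau'}\rangle$ is positive, since every kept $\psi_\tau$ is positive on the last cell. The matrix $(\kappa(\tau,\tau')\mu(\tau'))$ has the same nonzero eigenvalues as the operator $\sum_\tau\mu(\tau)\,\psi_\tau\otimes\psi_\tau$. Its spectral radius $R'$ therefore exceeds one. Fix $\theta<1$ with $\theta^5R'>1$. None of these choices depends on $c$.

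*Step 2: disjoint trees of priors.* Process the nodes $w>(t+h)n$ in turn, revealing the priors from $w$ to the unused nodes of $[1,tn]$. If there is one, take the first head as a root and grow a tree along correct priors to unused nodes of $[1,tn]$. Declare each reached node used, and abandon the tree if it reaches $k+1$ nodes. Whp there are $O(\nu)$ backward priors, so only $O(\nu)$ nodes are ever used.

While this bound holds, the conditional probability that $w$ yields a tree of type $\tau$ is at least
$$c^{-2}\big(\mu_w(\tau)-O(c^{-2})-o(1)\big),$$
where $\mu_w$ is defined like $\mu$, with root intensity $b(x,w/n)$. Indeed, independent trials of probability $a/n$ converge to the Poisson process. The term $O(c^{-2})$ covers the chance of meeting a used node or a second head of $w$.

We have $n^{-1}\sum_w\mu_w(\tau)\to\mu(\tau)$. For large $c$, the law of large numbers thus gives whp at least $\theta\mu(\tau)\nu$ trees of each type. Keep exactly $\lfloor\theta\mu(\tau)\nu\rfloor$ of them. They are disjoint and have distinct tails $w$.

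*Step 3: common children.* Condition on this exploration. The pairs remain independent. Let $z\le tn$ be unused, and let $x$ be a node of a kept tree in an earlier cell. All that is known about this pair is that $(x,z)$ is not a correct prior. So $x\to z$ is a true edge with probability at least $(cg-a)/n$.

For large $c$, a kept tree $\alpha$ therefore sends an edge to $z$ with probability at least
$$p_{\alpha z}=\theta c\,\psi_{\tau(\alpha)}(z/n)/n .$$
Thin these independent events so that their probabilities equal $p_{\alpha z}$. Since $\sum_\alpha p_{\alpha z}=O(1/c)$, the probability that precisely the events of two given trees $\alpha,\alpha'$ occur at $z$ is at least $\theta p_{\alpha z}p_{\alpha'z}$. Thin again to obtain equality, and in that event say that $z$ *joins* $\alpha$ and $\alpha'$. Each $z$ joins at most one pair.

The unused nodes of a cell now behave independently and identically. In each cell, use only an independent Poisson number of them, with mean $\theta tn/k$. Whp enough are available. By Poisson splitting, the numbers of nodes joining different pairs are independent Poisson variables with means $\theta^4\kappa(\tau(\alpha),\tau(\alpha'))/\nu$.

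Let $\Gamma$ be the resulting graph on the trees, and choose one joining node for each of its edges. It has the form in (F4), with weights $\theta\mu$ and kernel $\theta^4\kappa$. Hence whp $\mathrm{tw}(\Gamma)\ge2\delta\nu$ for some $\delta>0$ independent of $c$.

*Step 4: an arbitrary order.* Let $\sigma$ respect $P$, and take its prefix $S$ from Lemma 3. Delete from $\Gamma$:

- the trees whose tail lies in $S$;
- the trees with a node outside $\mathrm{An}(S)$;
- the edges whose joining node lies outside $\mathrm{An}(S)$;
- the trees that use a discarded prior, counting the prior into the root.

Each of the first three classes has at most $s_0$ members, and the last has $o(n)$.

Every node of a remaining tree comes after that tree's tail, so it lies in $\mathrm{An}(S)\setminus S$. Each remaining tree is connected by true edges, and each remaining edge of $\Gamma$ gives an edge of $M(\mathrm{An}(S))$ between two trees. What remains of $\Gamma$ is thus a minor of the graph $F$ in Lemma 2. For large $c$,
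$$\mathrm{tw}(F)\ge2\delta\nu-3s_0-o(n)\ge\delta\nu ,$$
and Lemma 2 gives the clique. ∎

## V. The Effect of Each Type of Prior

This section derives Table I and then drops the assumption that errors are independent.

### A. Reversed Direct, Irrelevant and Correct Priors

**Corollary 1 (The Erdős–Rényi threshold).** Let $g=1$, $a=r$ and $b$ be constants. Then $R=b/b^*(r)$, where $b^*$ is decreasing and
$$b^*(0)=\frac{27\pi^2}{16},\qquad b^*(r)\sim4e\,r^3e^{-2r}\quad(r\to\infty).$$

**Proof of Corollary 1.** Here $(\mathcal Q^*\beta_t)(y)=b(1-t)e^{ry}$ and $(\mathcal Q\mathcal Ef)(y)=\int_y^te^{r(z-y)}f(z)\,dz$. So
$$1/b^*(r)=\sup_t\,(1-t)\|V_{r,t}\|^2,$$
where $V_{r,t}$ has kernel $e^{r(z-y/2)}$ on $0<y<z<t$. This kernel increases with $r$.

For $r=0$, the operator is integration, whose norm is $2t/\pi$. The maximum of $(1-t)t^2$ is $4/27$, which gives $b^*(0)$.

For $r>0$, the rank-one block $y<t/2<z$ and the Hilbert–Schmidt norm give
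$$\frac{(1-e^{-rt/2})(e^{2rt}-e^{rt})}{2r^2}\le\|V_{r,t}\|^2\le\frac{(e^{rt}-1)^2}{2r^2}.$$
For large $r$, the function $(1-t)e^{2rt}$ has maximum $e^{2r}/(2er)$, attained at $t=1-1/(2r)$. The asymptotic formula follows. ∎

The corollary has three consequences.

**Reversed direct priors.** Reversing each true edge with probability $\varepsilon$ gives $b=\varepsilon c^3$ and about $b\nu/2$ priors. This yields $\varepsilon^*$ and the second row of Table I.

**Irrelevant priors.** Choosing priors uniformly among ordered nonadjacent pairs gives about $b\nu$ priors, half of them backward. The expected number of ancestor–descendant pairs is at most $ne^c$, so all but a bounded expected number of these priors are irrelevant. This yields the third row. A single irrelevant prior can simply be added to $G$, as noted in [1], but many of them jointly conflict with every topological order of $G$.

**Correct priors.** There are about $rn/2$ correct priors, and the tolerated number of errors falls exponentially in $r$. The reason is that a correct prior passes the delay of its tail on to its head. For fixed $r>0$, collapse occurs while a fraction $1-O(c^{-2})$ of the priors is correct. The experiments in [1] show that correct priors can offset errors in a local search on small networks. They cannot offset a collapse.

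Indirect priors alone agree with the true order. Then $G\cup P$ is an I-map, and each prior adds only itself.

### B. Reversed Indirect Priors

Mark each variable independently with probability $q$. An adversary who sees $G$ and the marks chooses any acyclic set $P$ whose heads are marked.

**Theorem 2 (Reversed indirect priors attain the worst threshold at random heads).**

1. Let $G$ be any DAG whose moral graph has largest adjacency eigenvalue $\Lambda<1/q$. Against every adversary, some order $\sigma$ respecting $P$ has $\mathbb E|G_\sigma|\le n\Lambda/(1-q\Lambda)$.
2. Let $G$ be Erdős–Rényi and $q=\gamma/c^2$, with $\gamma$ fixed and $c$ large. If $\gamma<\pi^2/4$, then against every adversary some such order has $\mathbb E|G_\sigma|=O(c^2n)$. If $\gamma>\pi^2/4$, then whp the adversary can force a clique on $\Omega(\nu)$ nodes using at most one reversed indirect prior per marked variable.

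**Proof of Theorem 2.** Place the unmarked nodes first, in the true order, and then the marked nodes in an order respecting $P$. For every $j$, all nodes of $\mathrm{An}(S_j)\setminus S_j$ are marked. By (F2), the ends of each edge of $G_\sigma$ are joined by a moral path with marked interior. There are at most $n\Lambda^{k+1}$ moral paths with $k$ interior nodes. Summing with weights $q^k$ proves part 1.

For random $G$, take a shortest chain of links with marked interior nodes and unmarked middle nodes, as in Lemma 1. It uses no pair twice. With $m=n$, this gives
$$\mathbb E|G_\sigma|\le\sum_{k\ge0}q^k\,\mathbf 1^\top J^{k+1}\mathbf 1 .$$
Since $\|E\|\to2c/\pi$, we have $q\|J\|\le4\gamma/\pi^2+O(1/c)+o(1)$. This proves the upper bound in part 2.

If $\gamma>\pi^2/4$, choose $t,h>0$ with $t+h<1$ and $\gamma(2t/\pi)^2>1$. Take a maximal family of node-disjoint priors $(w,u)$ in which $u\le tn$ is marked, and $w>(t+h)n$ is a descendant of $u$ but not a child of any marked node. These priors are acyclic and reversed indirect.

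Whp the marked nodes have $O(n/c)$ children, so at least $s_0$ nodes above $(t+h)n$ are neither such children nor used as tails. By (∗) and maximality, fewer than $s_0$ marked nodes of $[1,tn]$ lack a prior.

Now apply Steps 1, 3 and 4 of Lemma 4 with $a=0$ and $\beta=\gamma$, using the marked nodes as one-node trees. Deleting those without a prior costs at most another $s_0$ in treewidth. ∎

Part 1 shows that the cubic scale is safe on every graph. If $G$ has maximum degree $d$, then $\Lambda\le d^2$. Reversing each edge with probability $\varepsilon$ makes the nodes heads independently, each with probability at most $\varepsilon d$. So a fixed reversal rate $\varepsilon<d^{-3}$, with no other priors, causes only linear damage in expectation.

### C. Dependent Errors

The errors of a real expert may be correlated with each other and with $G$. For errors of long range, even the most fortunate arrangement gains only a factor $O(\log c)$.

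**Theorem 3 (No arrangement of long-range errors avoids collapse).** For every $h>0$ and $g$, there is $C$ such that, for large $c$, whp $G$ has the following property. If an acyclic set $P$ contains $C\nu\log c$ node-disjoint priors $(w,u)$ with $w-u\ge4hn$, then every I-map containing $P$ has a clique on $\nu\log c$ nodes.

**Proof of Theorem 3.** Let $s=\lceil C_1\nu\log c\rceil$ with $C_1\ge1$. Let $t$ range over the positive multiples of $h$ with $t+3h<1$.

Take disjoint $X,Y\subseteq[1,tn]$ of size $s$. Each node of $(tn,(t+h)n]$ independently has a parent in both sets with probability at least $(g_0cs/2n)^2$. The mean number of such nodes is $\Omega(C_1s\log c)$, and there are $\exp(O(s\log c))$ choices of $(X,Y)$. For large $C_1$, the Chernoff bound shows that whp every choice has at least $s$ such nodes.

Take $C=7C_1/h$. By the pigeonhole principle, for some $t$ at least $6s$ of the given priors have $u\le tn$ and $w>(t+3h)n$. Given an order respecting $P$, take $S$ from Lemma 3, with $t+h$ in place of $t$.

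At least $6s-2s_0\ge5s$ of these heads lie in the graph $F$ of Lemma 2. Keep exactly $5s$ of them. Any two disjoint $s$-subsets have a common child in $\mathrm{An}(S)$, and so are joined by an edge of $F$.

If the graph induced on these heads had treewidth below $s$, deleting at most $s$ nodes would leave components of size at most $5s/2$. These could be split into two groups of at least $s$ nodes with no edge between them, a contradiction. Lemma 2 finishes the proof. ∎

## VI. Finite Samples

This section shows that the threshold does not depend on having unlimited data.

### A. Setup

Take the random model with $c\ge c_0$ fixed. Let $X_j=\sum_{i\to j}B_{ij}X_i+\epsilon_j$, with independent standard normal noises. The weights are drawn from one density of bounded support, independently of each other and of $(G,P)$. The distribution is almost surely faithful [15]. Unit noise variances do not affect this, since they can always be arranged by rescaling.

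Given $N\ge2n$ samples, score a DAG $H$ by its maximized zero-mean Gaussian log-likelihood minus $\lambda|H|$. The Bayesian information criterion corresponds to $\lambda=\frac12\log N$.

We use the following bound [16]. For $k$ Gaussian variables with covariance $\Sigma$, $x>0$ and $\zeta=\sqrt{k/N}+x<1$, the sample covariance satisfies
$$(1-\zeta)^2\Sigma\preceq\hat\Sigma\preceq(1+\zeta)^2\Sigma\tag{4}$$
with probability at least $1-2e^{-Nx^2/2}$.

### B. The Threshold for Penalized Likelihood

**Theorem 4 (The threshold persists with $2n$ samples).** There is an absolute constant $C_0$ such that the following holds.

1. If $R<1$ and $\lambda\ge C_0\log N$, then $\mathrm{SHD}/n$ is bounded in probability for the best-scoring DAG containing $P$.
2. If $R>1$ and $\lambda=o(N)$, then $\mathrm{SHD}/n\to\infty$ in probability, uniformly over all DAGs containing $P$ that no single edge addition improves. These include the best-scoring DAG and every local optimum of hill climbing.

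**Proof of Theorem 4.** *Part 1.* We use the counting argument of Barron and Cover [17].

Counting directed paths shows that the absolute entries of $(I-B)^{-1}$ have expected sum $O(n)$. Whp this sum is at most $n^2$, and $\|I-B\|=O(n)$. By (4), whp all eigenvalues of $\hat\Sigma$ lie in $[N^{-5},N^5]$.

For every $H$, the fitted coefficients are then at most $N^5$ in absolute value, and the fitted variances lie in $[N^{-5},N^5]$. The log-likelihood has polynomially bounded derivatives in this range. Rounding the parameters to a grid of mesh $N^{-O(1)}$ therefore changes it by at most one.

There are $N^{O(k+n)}$ rounded models with $k$ edges. The likelihood ratio of each against the truth has mean one. By Markov's inequality and a union bound, whp the maximized log-likelihood of every $H$ exceeds the true log-likelihood by at most $\frac12C_0(|H|+n)\log N$, for an absolute constant $C_0$.

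The I-map $H_0=G_\sigma\cup P$ of Lemma 1 attains at least the true log-likelihood. The best-scoring $H$ thus satisfies
$$\lambda|H|\le\lambda|H_0|+\tfrac12\lambda(|H|+n).$$
Hence $|H|\le2|H_0|+n$. Since the SHD is at most $|H|+|G|$, Lemma 1 proves part 1.

*Part 2.* Fix an integer $K$. Call $j$ *$\eta$-good* if every nonzero partial correlation between $j$ and another node, given at most $K$ nodes, has absolute value at least $\eta$. We first show that
$$\sup_{n,j}\ \Pr(j\text{ is not }\eta\text{-good})\to0\qquad(\eta\to0).\tag{5}$$

Call two nodes related if they have a common ancestor, with each node counted among its own ancestors. Unrelated nodes are uncorrelated. So a nonzero partial correlation of $i$ and $j$ given $Z$ involves only the component of $j$ in $Z\cup\{i,j\}$ under this relation.

Let $U_j$ be the set of nodes reachable from $j$ by a walk made of at most $2K+3$ directed stretches, each traversed forward or backward. If $|Z|\le K$, then $U_j$ contains that component and all its ancestors. A shortest such walk is a path, so $\mathbb E|U_j|\le(2e^{c\max g})^{2K+3}$.

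Condition on $G$, with $|U_j|$ below a fixed bound. The smallest nonzero absolute partial correlation of the linear model on $G[U_j]$ is then a positive random variable with one of finitely many laws. Together with Markov's inequality for $|U_j|$, this proves (5).

Given $\xi>0$, use (5) to choose $\eta$ so that, with probability at least $1-\xi$, at most $\delta\nu/4$ nodes fail to be $\eta$-good. Apply (4) to all sets of at most $K+2$ variables. Since Schur complements are monotone, whp all sample partial correlations of order at most $K$ are within $\eta/2$ of their true values.

Let $H\supseteq P$ admit no improving addition, and let $\sigma$ be a topological order of $H$. By Lemma 4, $G_\sigma$ has a clique on $\delta\nu$ nodes. At least $\delta\nu/2$ of them are $\eta$-good and have more than $K$ parents in $G_\sigma$.

Suppose one such node $j$ had at most $K$ parents in $H$. By (F3) and faithfulness, some other predecessor $i$ has nonzero partial correlation with $j$ given those parents. Its sample value $\hat\rho$ satisfies $|\hat\rho|\ge\eta/2$. Adding $i\to j$ preserves acyclicity and raises the log-likelihood by
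$$-\tfrac N2\log(1-\hat\rho^2)\ge N\eta^2/8>\lambda ,$$
a contradiction. Hence $|H|\ge K\delta\nu/2$. Since $K$ and $\xi$ were arbitrary and whp $|G|=O(n)$, part 2 follows. ∎

### C. Future Work

The threshold is exact in the limit of large mean degree. We have not made $c_0$ explicit or located the critical rate at a given small $c$. Theorem 4 gives superlinear error but does not determine how many samples are needed before the error becomes quadratic. The exact constant for reversed indirect priors sampled uniformly from all ancestor–descendant pairs also remains open.

## VII. Conclusions

The damage caused by wrong priors is not the sum of their individual effects. An error delays some variables, and delayed variables interact through their common children. When these interactions percolate, every network that obeys the priors and represents the distribution contains a clique of linear size. The reproduction number (1) locates this transition at an error rate of order $c^{-3}$. A repair strategy that keeps priors as hard constraints must therefore account for irrelevant priors as well as order-reversed ones, and for the way correct priors amplify both.

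## References

[1] L. Chen, T. Ban, X. Wang, D. Lyu, and H. Chen, "Mitigating prior errors in causal structure learning: A resilient approach via Bayesian networks," arXiv:2306.07032, 2023.

[2] A. C. Constantinou, Z. Guo, and N. K. Kitson, "The impact of prior knowledge on causal structure learning," arXiv:2102.00473, 2021.

[3] M. Schubert, T. Aslanidis, T. Claassen, and S. Magliacane, "Integrating background knowledge for scalable causal discovery," arXiv:2607.10456, 2026.

[4] S. Hiremath et al., "From Guess2Graph: When and how can unreliable experts safely boost causal discovery in finite samples?" arXiv:2510.14488, 2025.

[5] M. Scutari, N. Sato, S. Kawano, R. Yamaguchi, and S. Imoto, "A causal energy prior for learning directed acyclic graphs," arXiv:2611.33225, 2026.

[6] I. Matzkevich and B. Abramson, "Deriving a minimal I-map of a belief network relative to a target ordering of its nodes," in *Proc. UAI*, 1993.

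[7] S. Webb et al., "Faithful inversion of generative models for effective amortized inference," in *Proc. NeurIPS*, 2018.

[8] D. J. Rose, R. E. Tarjan, and G. S. Lueker, "Algorithmic aspects of vertex elimination on graphs," *SIAM Journal on Computing*, vol. 5, 1976.

[9] Y. Gao, "Phase transition of tractability in constraint satisfaction and Bayesian network inference," in *Proc. UAI*, 2003.

[10] C. Lee, J. Lee, and S. Oum, "Rank-width of random graphs," *Journal of Graph Theory*, vol. 70, 2012.

[11] T. A. Do, J. Erde, and M. Kang, "A note on the width of sparse random graphs," *Journal of Graph Theory*, 2024.

[12] B. Bollobás, S. Janson, and O. Riordan, "The phase transition in inhomogeneous random graphs," *Random Structures & Algorithms*, vol. 31, 2007.

[13] T. Verma and J. Pearl, "Causal networks: Semantics and expressiveness," in *Proc. UAI*, 1988.

[14] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, vol. 20, 1990.

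[15] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2000.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, 1991.
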